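# How the points of touch move: exceptional curvatures for the invelope of integrated Brownian motion $+\,at^4$

Claude

*Autonomous unpublished manuscript*

The invelope $H_a$ of integrated Brownian motion $+\,at^4$ describes the limit behavior of least squares estimators of convex functions. We fix the Brownian path and let the curvature $a$ vary. For a given $a$ the points of touch are almost surely isolated, but they split when $a$ changes. We show that, almost surely, there is a dense $G_\delta$ set of curvatures for which the points of touch form a Cantor set and the convex function $H_a''$ has no kink at all. This set has Hausdorff dimension $1/2$, and so does the set of all $a$ for which points of touch accumulate. For fractional Brownian motion the dimension is the Hurst index. We also show that, for Brownian data on a fixed interval and with exact search for the new knot, the iterative cubic spline algorithm almost surely either stops or converges doubly exponentially.

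*Key words and phrases.* Convex regression, exceptional set, Hausdorff dimension, integrated Brownian motion, support reduction.

## 1. Introduction

Let $W$ be two-sided Brownian motion. In the estimation of a *monotone* function, the limit process is the greatest convex minorant of $W(t)+at^2$, where $a>0$ measures the strength of the signal relative to the noise. For fixed $a$ the points where the minorant touches the path are almost surely isolated; see Groeneboom (1989). These sets increase with $a$, so with probability one they are locally finite for all $a$ at once.

For *convex* functions the corresponding object was found by Groeneboom, Jongbloed and Wellner (2001a), referred to below as GJW. Let $V$ be the integral of $W$ and let $Y_a(t)=V(t)+at^4$. The *invelope* $H_a$ lies above $Y_a$, has a convex second derivative, and is a cubic polynomial between its points of touch with $Y_a$. Its second derivative is the local limit of the least squares estimator (Groeneboom, Jongbloed and Wellner, 2001b). GJW conjectured that the points of touch are isolated. They also observed numerically that, in contrast with the monotone case, these points are displaced when the boundary conditions are altered. Their appendix shows that the processes $H_a$ all have the same law, up to scaling.

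We ask what happens for a single path. *How do the points of touch move as $a$ varies, and are they isolated for all $a$ at once?*

They are isolated for almost every $a$, but not for the generic $a$ in the sense of Baire. Almost surely there is a dense $G_\delta$ set of curvatures for which *no* point of touch is isolated and $H_a'''$ is a continuous Cantor staircase. The limit of the piecewise linear estimators then has no kinks. The exceptional curvatures have Hausdorff dimension exactly $1/2$. If $W$ is fractional Brownian motion with Hurst index $h\in(0,1)$, the dimension is $h$. This is Theorem 1, and Theorem 2 describes the motion that produces it.

Here is a heuristic explanation. The function $H_a(t)-at^4$ is the shape of an elastic beam, of weight $24a$ per unit length, resting on the graph of $V$. A change of $a$ by $r$ tilts the beam by an angle of order $r$. Near a point of touch $\tau$ the clearance grows like $|t-\tau|^{3/2}$, so the point moves by about $r^2$. The ground is too rough for it to slide. Its load has to be passed across a gap, and meanwhile the beam rests on both sides. Thus an interval of curvatures of length $r$ should contain one of length about $r^2$ on which a given kink is split. Repeating this indefinitely suggests a set of dimension $1/2$.

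The closest earlier work concerns the convex minorant of $V$ plus a parabola, which solves the inviscid Burgers equation. Its set of touch has dimension $1/2$ (Sinai, 1992; Bertoin, 1998), and dimension $h$ in the fractional case (Molchan, 2017). GJW used Sinai's theorem to show that the invelope touches on a null set. Those results concern sets of *locations* for a fixed drift, and we do not use them. Later work on invelopes, such as Chen and Wellner (2016), also keeps the signal fixed. We know of no earlier study of exceptional curvatures.

Our local analysis also applies to the iterative cubic spline algorithm of GJW. Its convergence was treated, without a rate, in Groeneboom, Jongbloed and Wellner (2008). For related methods, linear convergence is known when the dual solution is twice differentiable and nondegenerate; see Flinth, de Gournay and Weiss (2021) and Pieper and Walter (2021). Brownian data violate this assumption, and the roughness turns out to help. In Section 3 we show that, on a fixed interval with $N$ points of touch and with exact search, the error is eventually almost squared every $N$ iterations.

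## 2. The Gaussian problem: dependence on the curvature

Fix $h\in(0,1)$ and let $W$ be two-sided fractional Brownian motion with Hurst index $h$. Brownian motion is the case $h=1/2$. Put
$$V(t)=\int_0^tW(s)\,ds,\qquad Y_a(t)=V(t)+at^4 .$$
An *invelope* of a function $Y\in C^1(\mathbb R)$ is a function $H\in C^2(\mathbb R)$ such that
$$H\ge Y,\qquad H''\text{ is convex},\qquad \int(H-Y)\,dH'''=0 .$$
We write
$$f=H'',\quad \mu=dH''',\quad R=H-Y,\quad S=\operatorname{supp}\mu,\quad T=\{R=0\},$$
with a subscript $a$ when needed. The points of $S$ are the *knots*, and those of $T$ are the *points of touch*. Note that $S\subset T$ and that $R'=0$ on $T$. The atoms of $\mu$ are the kinks of $f$.

**Theorem 1.** *Almost surely, $Y_a$ has a unique invelope $H_a$ for every $a>0$, and the sets*
$$\mathcal E=\{a: T_a\text{ has a finite accumulation point}\},\qquad \mathcal E^*=\{a: H_a\in C^3(\mathbb R),\ S_a=T_a\}$$
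*have the following properties.*

*(i) $\mathcal E^*$ is a dense $G_\delta$ subset of $(0,\infty)$. For $a\in\mathcal E^*$ the set $T_a$ is nonempty, perfect and nowhere dense. In particular $\mathcal E^*\subset\mathcal E$.*

*(ii) For every nonempty open interval $O\subset(0,\infty)$,*
$$\dim(\mathcal E^*\cap O)=\dim(\mathcal E\cap O)=h .$$

**Theorem 2.** *Fix $a>0$. Almost surely $T_a=S_a$ is locally finite, and the following holds for every $\tau\in T_a$. Let $m=\mu_a\{\tau\}$, and let $U$ be a compact interval that has $\tau$ in its interior and contains no other point of $T_a$.*

*(i) As $b\to a$ with $b\ne a$, we have $\mu_b(U)\to m$, the set $T_b\cap U$ lies on one side of $\tau$, and all its points are at distance $|b-a|^{1/h+o(1)}$ from $\tau$.*

*(ii) For every $\epsilon>0$ and all sufficiently small $r>0$, the interval $[a,a+r]$ contains an interval of length $r^{1/h+\epsilon}$ of values $b$ such that $\mu_b\{t\}\le 2m/3$ for all $t\in U$.*

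We begin with four deterministic lemmas. For an integer $K\ge2$, let $\Omega_K$ be the set of $V\in C^1(\mathbb R)$ with $|V'(t)-V'(0)|\le K(1+|t|)$ for all $t$. Almost every path belongs to $\Omega_K$ for large $K$. In these lemmas every obstacle has the form $Y=V+at^4$ with $V\in\Omega_K$ and $a\in[1/K,K]$. Unless stated otherwise, constants $C$ depend only on $K$, $h$ and $\epsilon$. Adding an affine function to $V$ leaves $R$, $f$ and $\mu$ unchanged.

**Lemma 1.** *Let $H$ be an invelope of $Y$.*

*(i) An interval that contains $t$, and whose interior misses $S$, has length at most $C(1+|t|)^{1/3}$.*

*(ii) $|f(t)|\le C(1+t^2)$, $|f'(t\pm)|\le C(1+|t|)$ and $\mu[-r,r]\le C(1+r)$.*

**Proof:** Assume $V(0)=V'(0)=0$. No cubic stays above $Y$ on a half-line, so $S$ is unbounded in both directions. Let $(x,y)$ be a component of the complement of $S$, with length $\ell$ and midpoint $z$. On $[x,y]$ the function $H$ is the cubic Hermite interpolant of $Y$. As in Lemmas 3 and 4 of GJW,
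$$0\le R(z)=\tfrac12\{V(x)+V(y)\}-V(z)-\tfrac{\ell}{8}\{V'(y)-V'(x)\}-\tfrac1{16}a\ell^4 .$$
Hence $\ell^3\le16K^2(1+|t|+\ell)$ for $t\in[x,y]$, which gives (i).

For $r\ge C$, each interval $[jr,(j+1)r]$ with $-4\le j\le3$ contains two knots at distance at least $r/2$. Since $H'=Y'$ at knots, it contains a point where $|f|\le Cr^2$. Convexity gives $|f|\le Cr^2$ on $[-r,r]$, and the other bounds follow. □

If $H$ and $\tilde H$ are invelopes of $Y$ and $\tilde Y$, the function $e=\tilde R-R$ satisfies
$$e\ge0\text{ on }S,\qquad e\le0\text{ on }\tilde S. \tag{2.1}$$
So $e$ vanishes in every interval that meets both $S$ and $\tilde S$. By Lemma 1 and Rolle's theorem, both $e$ and $e'$ have zeros within distance $C(1+|t|)^{1/3}$ of every $t$.

The next lemma is a whole-line relative of the bound of Ciesielski (1963) for projections on linear splines, and of the uniform Lipschitz property of Wang and Shen (2013).

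**Lemma 2.** *Suppose that $g=\tilde Y-Y$ is $C^2$ and that $|g''(t)|\le B(1+|t|)^p$, where $p\in\{0,2\}$. Then $|\tilde f(t)-f(t)|\le CB(1+|t|)^p$.*

**Proof:** Let $D=\tilde f-f$, so that $e''=D-g''$. Take $x\in S$ and $s<x<t$ with $s,t\in\tilde S$. By (2.1) the second divided difference of $e$ at these points is nonpositive. Equivalently,
$$\int\Lambda D\le\int\Lambda g'',$$
where $\Lambda$ is the triangular probability density on $[s,t]$ with mode $x$.

Let $s$ and $t$ tend to $s^*=\sup(\tilde S\cap(-\infty,x))$ and $t^*=\inf(\tilde S\cap(x,\infty))$, either of which may equal $x$. The function $D$ is concave on $[s^*,x]$ and on $[x,t^*]$. So the limit of the left side is at least $\frac23D(x)+\frac13\min\{D(s^*),D(t^*)\}$, and
$$D(x)\le\tfrac12\max\{|D(s^*)|,|D(t^*)|\}+\tfrac32\max_{[s^*,t^*]}|g''| .$$
On each gap of $S$ the function $D$ is convex, hence bounded above by its values at the endpoints. The same argument applies to $-D$. By Lemma 1(i), the function $M(r)=\max_{[-r,r]}|D|$ therefore satisfies
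$$M(r)\le\tfrac12M(5r/4)+CBr^p,\qquad r\ge C .$$
Since $M(r)=O(r^2)$ and $(5/4)^2<2$, iteration gives the result. □

Taking the same $V$ and two curvatures $a,b\in[1/K,K]$, we obtain for $e=R_b-R_a$
$$|f_b(t)-f_a(t)|+|e(t)|+|e'(t)|+|e''(t)|\le C|b-a|(1+|t|)^3 . \tag{2.2}$$

**Lemma 3.** *$Y$ has exactly one invelope. Suppose that $a_n\to a$ in $[1/K,K]$, and that $V_n\in\Omega_K$ converges to $V$ in $C^1$ on compacta. Then $H_n\to H$ in $C^2$ on compacta and $\mu_n\to\mu$ vaguely. In particular, every point of $S$ is a limit of points of $S_n$, and every limit of points of $T_n$ belongs to $T$.*

**Proof:** By Lemma 2 with $g=0$, the difference of two invelopes is affine. It has infinitely many zeros, so it vanishes. By Lemma 1 the sequence $(H_n)$ is relatively compact in $C^2$ on compacta. The defining conditions pass to the limit, which proves the convergence.

For existence, first let $V$ be periodic. Minimize the integral of $\frac12(Z'')^2+24aZ$ over one period, among periodic functions $Z\ge V$ with square integrable second derivative. This convex problem is coercive and has a solution. Its optimality condition says that $Z''''+24a$ is a nonnegative measure carried by $\{Z=V\}$. So $Z+at^4$ is an invelope.

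In general, assume $V(0)=V'(0)=0$. Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. The $4n$-periodic extensions of $\chi(t/n)V(t)$ lie in a common set $\Omega_{K'}$ and converge to $V$. By the compactness just used, a subsequence of their invelopes converges to an invelope of $Y$. □

**Lemma 4.** *Suppose that $g=\tilde Y-Y$ is $C^2$ and supported in $[-K,K]$. Put $G=\tilde H-H$ and $\nu=\tilde\mu-\mu$. Then $(G-g)\,d\nu\le0$, and*
$$\int (G'')^2dt=\int G\,d\nu<\infty,\qquad \max_{[-K,K]}\{G^2+(G')^2\}\le C\int (G'')^2dt .$$

**Proof:** The first statement is (2.1), since $G-g=e$. By Lemma 2, $G''$ is bounded. In view of the zeros of $e$ and $e'$, the function $Q=(G')^2-GG''$ is $O(|t|^{2/3})$ at infinity. In the sense of distributions,
$$Q''=(G'')^2dt-G\,d\nu .$$
Outside $[-K,K]$ both $(G'')^2dt$ and $-G\,d\nu$ are nonnegative. So $Q$ is convex and sublinear on two half-lines, and $Q'(\pm\infty)=0$. This gives the identity. The last bound holds because $G$ and $G'$ have zeros in $[K,K+C]$. □

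We now use the randomness. By the spectral representation of $W$, a smooth compactly supported function $g$ belongs, up to an affine function, to the Cameron–Martin space of $V$. Its squared norm is a constant times $\int|\omega|^{2h+3}|\hat g(\omega)|^2d\omega$. For linearly independent functions $g_1,\dots,g_p$ of this kind we can therefore write, up to an affine function,
$$V=V_0+\sum_i\xi_ig_i, \tag{2.3}$$
where $\xi$ is a nondegenerate centered Gaussian vector independent of $V_0$.

Fix a smooth $\psi$ with $0\le\psi\le1$ that equals 1 on $[0,1]$ and is positive exactly on $(-1,2)$. For a dyadic interval $I=[k\delta,(k+1)\delta]$, where $\delta\in\{1,\frac12,\frac14,\dots\}$, put
$$\psi_I(t)=\psi(t/\delta-k),\qquad I^\circ=\{\psi_I>0\},\qquad \sigma=\delta^{1+h}.$$
If $p=1$ and $g_1=\psi_I$, the standard deviation of $\xi$ is a constant times $\sigma$. The following lemma averages over $\xi$, in the manner of Wegner (1981).

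**Lemma 5.** *Let $A$ and $B$ be measurable sets of paths, invariant under addition of affine functions. Let $\theta>0$ and $0<\epsilon<1$. Suppose that, for one fixed choice of sign,*

*(a) $V\in A$ implies $V\pm u\psi_I\in B$ for $0\le u\le\sigma$;*

*(b) $V\in A$ and $V+u\psi_I\in A$ imply $|u|\le\theta\sigma$.*

*Then $P(A)\le C\theta(\theta\delta)^{-\epsilon}\{P(B)+\delta\}$.*

**Proof:** Since $A\subset B$, we may assume $\theta\le1$. Condition on $V_0$, and let $A_0$ and $B_0$ be the resulting sets of values of $\xi$. Let $x\ge1$ and suppose that $A_0$ contains a point $\xi_0$ with $|\xi_0|\le x\sigma$. Then $A_0\subset[\xi_0-\theta\sigma,\xi_0+\theta\sigma]$, and $B_0$ contains an interval of length $\sigma$ with endpoint $\xi_0$. On $[\xi_0-\sigma,\xi_0+\sigma]$ the density of $\xi$ varies by a factor of at most $\exp(Cx)$. If there is no such $\xi_0$, then $A_0\subset\{|\xi|>x\sigma\}$. Hence
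$$P(A)\le2\theta\exp(Cx)P(B)+2\exp(-x^2/C).$$
Take $x=1+(\epsilon/C)\log(1/(\theta\delta))$. □

**Lemma 6.** *Let $d(t)=\min\{\operatorname{dist}(t,S_a),2\}$ and $0<\epsilon<1-h$. Uniformly in $a\in[1/K,K]$, $r\le1$, dyadic $\delta\le1$ and $\theta>0$,*
$$E\big[\#(S_a\cap[-K,K]);\,\Omega_K\big]\le C, \tag{2.4}$$
$$P\{V\in\Omega_K,\ S_a\cap[-K,K]\text{ has two points at distance}\le r\}\le Cr^{1-h-\epsilon}, \tag{2.5}$$
$$P\{V\in\Omega_K,\ R_a(t)\le\theta\delta^{1+h}\text{ for some }|t|\le K\text{ with }2\delta\le d(t)<4\delta\}\le C\theta(\theta\delta)^{-\epsilon}. \tag{2.6}$$

**Proof:** Let $n_\delta(K)$ be the expectation, restricted to $\Omega_K$, of the number of dyadic intervals of length $\delta$ in $[-K,K]$ that meet $S$. Choose $K'\ge K+5$ such that $V\in\Omega_K$ and $|u|\le\sigma$ imply $V+u\psi_I\in\Omega_{K'}$.

Call $I=[k\delta,(k+1)\delta]\subset[-K,K]$ *split* if $S$ meets both $I$ and $I^+=[(k+2)\delta,(k+5)\delta]$. We apply Lemma 5, with the plus sign, to
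$$A=\Omega_K\cap\{I\text{ is split}\},\qquad B=\Omega_{K'}\cap\{S\cap I^\circ\ne\emptyset\}.$$
If $u\ge0$ and the invelope of $Y+u\psi_I$ has no knot in $I^\circ$, then it is also the invelope of $Y$. This proves (a).

If $V$ and $V+u\psi_I$ both lie in $A$, then $e$ vanishes somewhere in $I$ and somewhere in $I^+$. At these points $G$ equals $u$ and $0$, respectively. By Lemmas 4 and 1,
$$\frac{u^2}{25\delta^2}\le\max_{[-K',K']}(G')^2\le C\int G\,d\nu\le C\int u\psi_I\,d\nu\le C|u| .$$
So (b) holds with $\theta=C\delta^{1-h}$. Summing over $I$, the expected number $s_\delta(K)$ of split intervals of length $\delta$, restricted to $\Omega_K$, satisfies
$$s_\delta(K)\le C\delta^{1-h-\epsilon}\{n_\delta(K')+1\}. \tag{2.7}$$

Two knots $x<y$ in $[-K,K]$ with $2\delta'\le y-x<4\delta'$ produce a split interval of length $\delta'$ containing $x$. List the dyadic intervals of length $\delta$ that meet $S$, and choose a knot in every third one. Successive chosen knots are at least $2\delta$ apart, and at most $K$ of the spacings are 4 or more. The other spacings produce distinct split intervals of length at least $\delta$. Thus
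$$n_\delta(K)\le C+3\sum_{\delta\le\delta'\le1}s_{\delta'}(K). \tag{2.8}$$
Suppose that $n_\delta(K)=O(\delta^{-\alpha})$ for every $K$, uniformly in $a\in[1/K,K]$. By (2.7) with $\epsilon=(1-h)/4$ and by (2.8), the same holds with exponent $\max\{\alpha-(1-h)/2,0\}$. Starting from the trivial exponent $\alpha=1$, we reach $n_\delta(K)\le C$ in finitely many steps. Fatou's lemma gives (2.4), and summing (2.7) over $\delta\le r/2$ gives (2.5).

For (2.6), apply Lemma 5 with the minus sign to
$$A=\Omega_K\cap\{S\cap I^\circ=\emptyset,\ \operatorname{dist}(I,S)\le4\delta,\ \min_IR\le\theta\sigma\},\qquad B=\Omega_{K'}\cap\{\operatorname{dist}(I,S)\le4\delta\},$$
omitting the conditions on the distance when $\delta=1$. Lowering the obstacle away from $S$ does not change $H$, and this gives both (a) and (b). The event in (2.6) is covered by the sets $A$, as $I$ ranges over the dyadic intervals of length $\delta$ in $[-K,K]$. The corresponding sum of $P(B)+\delta$ is at most $Cn_\delta(K')+C$. □

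**Corollary 1.** *For fixed $a$, almost surely $T_a=S_a$ is locally finite, and at every knot $\tau$*
$$R_a(t)=|t-\tau|^{1+h+o(1)},\qquad |R_a'(t)|\le|t-\tau|^{h+o(1)}\qquad(t\to\tau). \tag{2.9}$$

**Proof:** Local finiteness follows from (2.4). Letting $\theta\to0$ in (2.6) gives $T_a=S_a$. Taking $\theta=\delta^\eta$ with small $\eta>0$ and using the Borel–Cantelli lemma gives the lower bound on $R_a$. The upper bounds hold because $W$ is locally Hölder of every order less than $h$. □

Next we must show that a change of $a$ really tilts the beam at each knot. This is not automatic, since it fails for equally spaced knots. For locally finite $S$, call $q\in C^2(\mathbb R)$ a *response* if
$$q=0\text{ on }S,\qquad q''''=-24\text{ off }S,$$
and $q,q',q''$ grow at most polynomially. Call a knot $\tau$ *balanced* if some response has $q'(\tau)=0$. By Lemma 3, the pairs $(V,a)$ with a balanced knot form an analytic, hence universally measurable, set.

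**Lemma 7.** *For fixed $a$, almost surely no knot is balanced.*

**Proof:** *Step 1: given the other knots, only finitely many positions of $\tau$ between its neighbors $\tau_-$ and $\tau_+$ are balanced.*

Consider two functions that have the properties of a response on $[\tau_+,\infty)$. Their difference is a cubic spline vanishing at the knots. If its first two derivatives at one knot are $(x,y)$, then at the next knot, at distance $\ell$, they are
$$-(2x+\ell y/2,\ 6x/\ell+2y).$$
If $xy\ge0$, this sign condition persists and $|x|+|y|$ at least doubles at each knot, an observation that goes back to Birkhoff and de Boor (1964). By Lemma 1(i), polynomial growth then forces $x=y=0$. So the linear space of possible pairs $(x,y)$ at $\tau_+$ lies in a line of negative slope. Hence every response satisfies
$$q''(\tau_+)+\alpha_+q'(\tau_+)=\beta_+,$$
where $\alpha_+>0$ and $\beta_+$ depend only on the knots in $[\tau_+,\infty)$.

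Suppose that $q'(\tau)=0$ and put $\ell=\tau_+-\tau$. Then $q(\tau+x)=x^2(\ell-x)(x+\kappa)$ on $[0,\ell]$ for some $\kappa$. The relation at $\tau_+$ determines $\kappa$ and gives $q''(\tau)=-2\rho_+(\ell)$, where
$$\rho_+(\ell)=\ell^2+\frac{2\ell^2+\beta_+}{\alpha_+\ell+4}.$$
By reflection, $q''(\tau)=-2\rho_-(L-\ell)$, where $L=\tau_+-\tau_-$ and $\rho_-$ has the same form. As $\ell\to\infty$,
$$\rho_+(\ell)-\rho_-(L-\ell)=2(L+1/\alpha_++1/\alpha_-)\ell+O(1).$$
This rational function is not identically zero, so it has finitely many zeros.

*Step 2: one knot can be moved while all the others stay in place.*

Suppose the lemma is false. By (2.9), each knot $\tau$ has a neighborhood on which
$$Y(t)\le Y(\tau)+Y'(\tau)(t-\tau)-(t-\tau)^2. \tag{2.10}$$
By countability we can fix $K$, a compact interval $J\subset[-K,K]$, and disjoint compact intervals $J_1,\dots,J_4$ in its interior, such that the following event $A$ has positive probability:

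- $V\in\Omega_K$ and $S$ is locally finite;
- $S\cap J$ consists of one point $\tau_j$ in each $J_j$;
- (2.10) holds on $J_j$ with $\tau=\tau_j$;
- $\tau_1$ is balanced.

Take smooth functions $\chi_j$ with disjoint supports in $J$, equal to 1 near $J_j$. By (2.3), write $V=V_0+\sum_jp_j\chi_j$, where the coefficients $\lambda\in\mathbb R^8$ of the affine functions $p_j$ have a density and are independent of $V_0$. We can then fix $V_0$ and a compact set $\Gamma\subset\mathbb R^8$ of positive Lebesgue measure such that $A$ holds for all $\lambda\in\Gamma$. Put $Y_*=V_0+at^4$, and define on $\Gamma$
$$m_j=\mu\{\tau_j\},\qquad s_j=Y_*'(\tau_j).$$
These functions of $\lambda$ are continuous by Lemma 3.

Take $\lambda,\tilde\lambda\in\Gamma$ and let $\eta=|(\tilde m,\tilde s)-(m,s)|$. Inequality (2.10) also holds for $Y_*$ on $J_j$. Adding its versions at $\tau_j$ and $\tilde\tau_j$ gives $|\tilde\tau_j-\tau_j|\le|\tilde s_j-s_j|/2$. In particular, $s_j$ determines $\tau_j$. By Lemma 4,
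$$\max_J\{G^2+(G')^2\}\le C\int_JG\,d\nu\le C\eta\max_J\{|G|+|G'|\},$$
so $|G|+|G'|\le C\eta$ on $J$. Now $p_j$ is the tangent of $H-Y_*$ at $\tau_j$, with slope $H'(\tau_j)-s_j$. It follows that $|\tilde\lambda-\lambda|\le C'\eta$, with a constant depending on $V_0$ and $\Gamma$. Thus $\Gamma$ is a Lipschitz image of the set of values of $(m,s)$, and the latter set has positive measure.

For fixed $s$, the map from $m$ to the moments $M=(\sum_jm_j\tau_j^i)_{i=0}^3$ is linear and invertible. By Fubini's theorem, the compact set of values of $(M,s)$ also has positive measure. Hence there are infinitely many $\lambda\in\Gamma$ with the same $M,\tau_2,\tau_3,\tau_4$ and different $\tau_1$.

For two such parameters, the restriction $\nu_J$ of $\nu$ to $J$ annihilates cubics. So $G_0(t)=\frac16\int(t-x)_+^3\,d\nu_J(x)$ is supported in $J$. Integrating by parts in the two possible ways,
$$\int G\,d\nu_J=\int G''G_0''\,dt=\int G_0\,d\nu_J=\int(G_0'')^2dt .$$
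By Lemma 4,
$$\int(G''-G_0'')^2dt=\int G\,d\nu-\int G\,d\nu_J=\int_{\mathbb R\setminus J}G\,d\nu\le0 .$$
Therefore $\nu=\nu_J$, and the knots outside $J$ agree as well. We have found infinitely many balanced positions of $\tau_1$ with all other knots fixed, contradicting Step 1. □

Call $a$ *regular* for the path $V$ if the conclusions of Corollary 1 and Lemma 7 hold. A fixed $a$ is almost surely regular. By Fubini's theorem, almost surely Lebesgue almost every $a$ is regular. We now take a path that lies in some $\Omega_K$ and satisfies Lemma 8 of the Appendix. For such a path we prove Theorem 2 at *every* regular $a$.

**Proof of Theorem 2:** Choose $K$ so large that $V\in\Omega_K$, $U\subset[-K,K]$ and $1/K<a<K$. Put $r=|b-a|$ and $e=R_b-R_a$. By Lemma 3, $\mu_b(U)\to m$ and $T_b\cap U$ shrinks to $\tau$. For $t\in T_b\cap U$, (2.1) and (2.2) give
$$R_a(t)=-e(t)\le e(\tau)-e(t)\le Cr|t-\tau| . \tag{2.11}$$
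By (2.9), $|t-\tau|\le r^{1/h+o(1)}$, which is $o(r)$. The same holds at each knot of $H_a$.

We claim that $\liminf_{b\to a}|e'(\tau)|/r>0$. By (2.2) the functions $q_b=e/(b-a)$ are relatively compact in $C^1$ on compacta. Since $\tau$ is not balanced, it suffices to show that every limit $q$ is a response.

The growth condition follows from (2.2). Lemma 3 and (2.1) give $q''''=-24$ off $S_a$ and $q=0$ on $S_a$. It remains to check that $q''$ is continuous at a knot $\tau'$. The nearby knots of $H_b$ lie in an interval of length $o(r)$ around $\tau'$. The functions $f_a$ and $f_b$ are uniformly Lipschitz there, so $q_b''$ changes by $o(1)$ across this interval. On either side $q_b$ is a quartic polynomial, whose coefficients converge to those of $q$. Hence $q''(\tau'-)=q''(\tau'+)$, and the claim follows.

Since $|e''|\le Cr$ on $U$, there is a $\gamma>0$ such that $|e'|\ge\gamma r$ on a fixed neighborhood of $\tau$, for small $r$. For $t\in T_b\cap U$ we have $R_b'(t)=0$, so $|R_a'(t)|\ge\gamma r$. By (2.9), $|t-\tau|\ge r^{1/h+o(1)}$. Moreover $e$ is monotone near $\tau$ and $e(t)<0\le e(\tau)$, so all these points lie on one side. This proves (i).

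For (ii), suppose for definiteness that $T_{a+r}\cap U$ lies to the right of $\tau$. For small $r$ it lies to the right of $\tau+\rho$, where $\rho=r^{1/h+\epsilon}$. By Lemma 8, $(\tau,\tau+\rho)$ contains a closed interval $J$ of length $\rho^{1+\epsilon}$ that misses $T_b$ for all $b\in[a,a+r]$.

Let $w(b)$ be the $\mu_b$-mass of the part of $U$ to the left of $J$. Then $w(a)=m$ and $w(a+r)=0$. The function $f_b$ is affine on $J$ and on a fixed interval at the left end of $U$, and $w(b)$ is the difference of the two slopes. By (2.2), $w$ is Lipschitz with constant $C/|J|$. So $2m/5\le w(b)\le3m/5$ on an interval of length at least $m|J|/C$. For such $b$, each side of $J$ carries mass at most $3m/5+o(1)$ in $U$. Since $\epsilon$ is arbitrary, (ii) follows. □

**Proof of Theorem 1:** Existence and uniqueness follow from Lemma 3.

*Upper bound.* Fix $K$ and a small dyadic $r$. Divide $[1/K,K]$ into at most $C/r$ intervals of length at most $r$. Call such an interval *bad* if, for some $b$ in it, $T_b\cap[1-K,K-1]$ has two points whose distance lies in $[r,2r)$.

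Let $a$ be the left endpoint of a bad interval, and let $V\in\Omega_K$. As in (2.11), using the nearest knot of $H_a$ and Lemma 1(i), both points satisfy $R_a(t)\le Crd(t)$. If both have $d(t)<r/4$, then $S_a\cap[-K,K]$ has two points within distance $3r$. Otherwise the event in (2.6) occurs for some $\delta>r/16$, with $\theta=Cr\delta^{-h}$. By Lemma 6, the probability that $V\in\Omega_K$ and the interval is bad is at most
$$Cr^{1-h-\epsilon}+C\sum_{r/16<\delta\le1}r\delta^{-h}(r\delta^{1-h})^{-\epsilon}\le Cr^{1-h-2\epsilon}.$$
Let $B_r$ be the number of bad intervals. For $s>h+2\epsilon$ we get $\sum_rB_rr^s<\infty$ almost surely on $\Omega_K$. If $b\in[1/K,K]$ and $T_b$ accumulates in $(1-K,K-1)$, then $b$ lies in a bad interval for infinitely many $r$. So these $b$ have zero $s$-dimensional Hausdorff measure. Letting $K\to\infty$ and $\epsilon\to0$ gives $\dim\mathcal E\le h$.

*Lower bound.* Let $V\in\Omega_K$, and let $O_0\subset(1/K,K)$ be a nonempty open interval. We measure the kinks of $f_a$ by
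$$\Pi(a)=\sum_t\exp(-|t|)\,\mu_a\{t\}^2=\iint\exp(-|t|)\,1_{\{s=t\}}\,d\mu_a(s)\,d\mu_a(t).$$
By Lemmas 1 and 3 and the portmanteau theorem, $\Pi$ is bounded and upper semicontinuous on $O_0$. The same is true if $t$ is restricted to a closed set.

Let $a\in O_0$ be regular, and choose the knot $\tau$, with mass $m$, that maximizes $\exp(-|\tau|/2)\,m$. Then
$$\Pi(a)\le\exp(-|\tau|/2)\,m\int\exp(-|t|/2)\,d\mu_a(t)\le C\exp(-|\tau|/2)\,m .$$
For the values $b$ in Theorem 2(ii), the interval $U$ contributes at most $\frac23\exp(-|\tau|)m^2+o(1)$ to $\Pi(b)$ as $r\to0$. The rest of the line contributes at most $\Pi(a)-\exp(-|\tau|)m^2+o(1)$. So for these $b$ and small $r$,
$$\Pi(b)\le\Pi(a)-\kappa\Pi(a)^2, \tag{2.12}$$
where $\kappa>0$ depends only on $K$.

Take $x_0>\sup\Pi$, decrease $\kappa$ so that $2\kappa x_0<1$, and put $x_{n+1}=x_n-\kappa x_n^2$. Then $x_n\downarrow0$. For $n\ge1$ let
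$$O_n=\{a\in O_0:\ \Pi(a)<x_n,\ \ \operatorname{dist}(t,S_a)<1/n\text{ for all }t\in T_a\cap[-n,n]\}.$$
These sets decrease, and they are open by Lemma 3. Since $H_a\in C^3$ exactly when $\mu_a$ has no atoms, $\bigcap_nO_n=\mathcal E^*\cap O_0$.

At a regular $a$ we have $T_a=S_a$, so the distance condition in $O_{n+1}$ holds in a neighborhood of $a$. Together with (2.12), this shows that for every regular $a\in O_n$ and all small $r$, the set $[a,a+r]\cap O_{n+1}$ contains an interval of length $r^{1/h+\epsilon}$. Lemma 9 of the Appendix now gives $\dim(\mathcal E^*\cap O_0)\ge h$. This proves (ii), and shows that $\mathcal E^*$ is a dense $G_\delta$.

Finally, for $a\in\mathcal E^*$ the set $T_a$ is the support of a nonzero measure without atoms, so it is perfect. It is nowhere dense by Lemma 8. □

## 3. The speed of the iterative cubic spline algorithm

In this section $h=1/2$ and $Y=V+t^4$. Fix $c>0$ and $k_1,k_2\in\mathbb R$; constants may now depend on these numbers. GJW minimize
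$$\phi_c(g)=\tfrac12\int_{-c}^cg^2dt-\int_{-c}^cg\,dY'$$
over convex $g$ with $g(-c)=k_1$ and $g(c)=k_2$.

Almost surely $Y$ has no one-sided parabolic tangent at $\pm c$, a property that interior perturbations do not affect. In that case their Lemmas 1 and 2 and Corollary 1 give the following. There is a unique minimizer $f$. If $H''=f$ and $H(\pm c)=Y(\pm c)$, it is characterized by $R\ge0$ and $\int R\,d\mu=0$. Moreover $\mu$ is finite and $R'(-c)>0>R'(c)$. We now let $T$ denote the set of zeros of $R$ in $(-c,c)$.

The algorithm keeps a finite set $S_n\subset(-c,c)$ and the cubic spline $H_n$ that interpolates $Y$ on $S_n\cup\{\pm c\}$ and has second derivatives $k_1,k_2$ at the ends. The function $f_n=H_n''$ minimizes $\phi_c$ among linear splines with these knots and boundary values. It is required to be convex, with a kink at each point of $S_n$. One may start from the empty set.

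If $R_n=H_n-Y$ is nonnegative, the algorithm stops. Otherwise it adds a point $t_n$ minimizing $R_n$ over $[-c,c]$ and moves towards the optimal spline for the enlarged set. Whenever a change of slope reaches zero, that knot is deleted and the move continues towards the optimal spline for the remaining knots. The criterion decreases strictly. Since $f_n$ was optimal for $S_n$, it follows that $t_n\in S_{n+1}\subset S_n\cup\{t_n\}$.

**Theorem 3.** *Let $\Delta_n=\phi_c(f_n)-\phi_c(f)$. Almost surely $N=\#T$ is finite and, from any admissible starting set, the algorithm either stops at $f$ or satisfies*
$$\Delta_{n+N}\le\Delta_n^{2-\epsilon}\qquad\text{and}\qquad\Delta_{n+1}\ge\Delta_n^{2+\epsilon}$$
*for every $\epsilon>0$ and all large $n$. In the second case, the number of iterations needed to reach $\Delta_n\le x$ is between $1-o(1)$ and $N+o(1)$ times $\log_2\log(1/x)$, as $x\to0$.*

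**Proof:** *Step 1: Corollary 1 holds on $(-c,c)$.* The proof of Lemma 6 used only the characterization and uniqueness of $H$, Lemma 4, and a local bound on $\mu$. Lemma 4 now follows by integration by parts, since $G$ and $G''$ vanish at $\pm c$.

For the bound on $\mu$, let $L$ be the affine function with boundary values $k_1,k_2$. On $\Omega_K$ there is a parabola $p$ with $p(\pm c)=Y(\pm c)$, $p-Y\ge c^2-t^2$ and $|p''|\le C$. Then
$$\int(c^2-t^2)\,d\mu\le\int(p-H)\,d\mu=\int(p''-f)(f-L)\,dt\le\tfrac14\int(p''-L)^2dt\le C .$$
So that proof applies with windows $[-c+1/K,c-1/K]$ in place of $[-K,K]$, the largest scale $\delta=1$ being replaced by a dyadic number less than $1/(20K)$. Hence $T=S=\{\tau_1,\dots,\tau_N\}$ almost surely, and (2.9) holds with $h=1/2$.

From now on constants may depend on the path, and we assume that the algorithm does not stop.

*Step 2: convergence.* Let $\mu_n=df_n'$, $G_n=H_n-H$, $\eta_n=\|G_n''\|_2$ and $v_n=-R_n(t_n)$. For convex $g$ with the prescribed boundary values and bounded slope, integration by parts gives
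$$\phi_c(g)-\phi_c(f_n)=\tfrac12\|g-f_n\|_2^2+\int R_n\,dg', \tag{3.1}$$
and the same identity holds with $f,R$ in place of $f_n,R_n$. Consequently
$$\Delta_n=\tfrac12\eta_n^2+\int R\,d\mu_n,\qquad \Delta_n\le Cv_n . \tag{3.2}$$

An iteration with two or more deletions reduces $\#S_n$, so infinitely many iterations have at most one. Such an iteration finds the best convex spline with knots in $S_n\cup\{t_n\}$. This is clear if there is no deletion. With one deletion, the result is optimal under the single constraint that the deleted change of slope be nonnegative, and it is convex. Comparing by (3.1) with the addition of a kink at $t_n$, we get $\Delta_{n+1}\le\Delta_n-v_n^2/C$ for these $n$. By (3.2) and monotonicity, $\Delta_n\to0$. So $\max|G_n'|\le C\eta_n\to0$.

Since $R'(\pm c)\ne0$, the set $\{t\in(-c,c):R_n(t)\le0\}$ eventually lies in any given neighborhood of $T$. It contains $S_n\cup\{t_n\}$. Thus $N\ge1$, and for large $n$ the set $S_n$ consists of clusters $S_{n,i}$ that tend to the points $\tau_i$. Let $\chi_i$ be a smooth cutoff around $\tau_i$. Then
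$$|\mu_n(S_{n,i})-\mu\{\tau_i\}|=\Big|\int\chi_i''G_n''\,dt\Big|\le C\eta_n, \tag{3.3}$$
so no cluster is empty.

*Step 3: the size of the error.* Let $\delta_n=\max_{s\in S_n}\operatorname{dist}(s,T)$. This tends to zero, and it is positive because the algorithm does not stop. For $s\in S_{n,i}$ we have $G_n(s)=-R(s)$, so
$$-G_n(\tau_i)=R(s)+O(\delta_n\eta_n). \tag{3.4}$$
In particular $G_n(\tau_i)=o(\delta_n)$. With (3.3) this gives
$$\eta_n^2=\int G_n\,d(\mu_n-\mu)=o(\delta_n\eta_n)+\sum_i\int_{S_{n,i}}\{G_n-G_n(\tau_i)\}\,d\mu_n . \tag{3.5}$$
Hence $\eta_n\le C\delta_n$. By (3.4), the values of $R$ within a cluster differ by $O(\delta_n^2)$. Applying (2.9), (3.2) and (3.4) to the cluster of the farthest point,
$$\Delta_n=\delta_n^{3/2+o(1)},\qquad v_n\ge\max_i\{-G_n(\tau_i)\}=\delta_n^{3/2+o(1)} . \tag{3.6}$$

*Step 4: one iteration.* Say that iteration $n$ *treats* cluster $i$ if $t_n$ is near $\tau_i$. From $R_n(t_n)\le R_n(\tau_i)$ we get $R(t_n)\le C\delta_n|t_n-\tau_i|$, so
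$$|t_n-\tau_i|\le\delta_n^{2+o(1)},\qquad \delta_{n+1}\le\delta_n .$$
It follows that $-G_n(\tau_i)\ge v_n-\delta_n^{3+o(1)}$. By (3.4) and (3.6), every $s\in S_{n,i}$ has $R(s)\ge\delta_n^{3/2+o(1)}$, and hence $|s-\tau_i|=\delta_n^{1+o(1)}$. On the other hand, every $s\in S_{n+1,i}$ has $R(s)=R(t_n)+O(\delta_n^2)=O(\delta_n^2)$. Therefore $S_{n+1,i}=\{t_n\}$.

Among the iterations $n,\dots,n+N$, some cluster $i$ has two successive treatments $k<l$. Then
$$\delta_l^{1+o(1)}=|t_k-\tau_i|\le\delta_k^{2+o(1)} .$$
So $\delta_{n+N}\le\delta_n^{2+o(1)}$, and (3.6) gives the first inequality of the theorem.

*Step 5: the lower bound.* Eventually every cluster is a single point. Indeed, a treated cluster is a single point, and a cluster that is never treated again must end up as $\{\tau_i\}$. Let iteration $n$ treat the cluster $S_{n,i}=\{s\}$. If another cluster is at distance at least $\delta_n^{3/2}$ from $T$, then $\delta_{n+1}\ge\delta_n^{3/2}$.

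Otherwise $|s-\tau_i|=\delta_n$. Integrating $(t-\tau_i)\chi_i(t)$ against $\mu_n-\mu$ gives $\delta_n\le C\eta_n$. By the Cauchy–Schwarz inequality, $G_n'$ varies by $o(\delta_n)$ within distance $\delta_n$ of $\tau_i$. So (3.5) gives
$$\delta_n^2\le C\delta_n|G_n'(t_n)|+o(\delta_n^2).$$
Since $R_n'(t_n)=0$, we get $|R'(t_n)|\ge\delta_n/C$. By (2.9), $\delta_{n+1}\ge|t_n-\tau_i|\ge\delta_n^{2+o(1)}$. In both cases (3.6) gives the second inequality. The count of iterations follows from the two inequalities. □

## 4. Concluding remarks and open problems

The invelope of $\sigma V+at^4$ is $\sigma H_{a/\sigma}$. So Theorem 1 also describes the exceptional *noise levels* $\sigma$ for a fixed quadratic signal. We leave the following questions open.

1. How large can $T_a$ be at an exceptional curvature? We have shown that it can be perfect, but we have not determined its dimension.

2. One can fix $a$ and let the noise evolve as an Ornstein–Uhlenbeck process. Are there exceptional times, and what is their dimension? The Lipschitz bound (2.2) is then not available.

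3. Theorem 3 concerns a fixed interval and exact search. For a sample of size $n$ from a strongly convex regression function, it suggests about $\log_2\log n$ iterations per knot. A proof would need estimates that are uniform in $c$.

## 5. Appendix: two auxiliary lemmas

**Lemma 8.** *Almost surely, for every $K$ and $\epsilon>0$, every sufficiently short interval $I\subset[-K,K]$ contains a closed interval of length $|I|^{1+\epsilon}$ that misses $T_b$ for all $b\in[1/K,K]$.*

**Proof:** We may take $K$ so large that $V\in\Omega_K$. Write $\nabla_\gamma g(t)=g(t+\gamma)+g(t-\gamma)-2g(t)$. For $t\in T_b\cap[-K,K]$ and $\gamma\le1$, Lemma 1 gives
$$\nabla_\gamma V(t)\le\nabla_\gamma Y_b(t)\le\nabla_\gamma H_b(t)\le C\gamma^2 . \tag{5.1}$$
The process $\nabla_\gamma V(t)=\int_0^\gamma\{W(t+u)-W(t+u-\gamma)\}\,du$ is stationary and Gaussian, with standard deviation $c_h\gamma^{1+h}$ for some $c_h>0$. Its correlation at lag $x\gamma$ does not depend on $\gamma$ and tends to zero as $x\to\infty$.

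Fix a small $\eta>0$ and put $\rho=\eta/10$. For a dyadic interval of length $\delta$, let $\gamma=\delta^{1+\eta}$. In its middle half we can choose $n\asymp\delta^{-\eta}$ points at which the standardized values $X_1,\dots,X_n$ of $\nabla_\gamma V$ have correlations at most $\rho$. We compare them, by the inequality of Slepian (1962), with $\sqrt\rho Z_0+\sqrt{1-\rho}\,Z_k$, where the $Z_k$ are independent standard normal variables. For small $\delta$,
$$\begin{aligned}P\{\max_kX_k\le1\}&\le P\big\{\sqrt\rho Z_0\le1-\sqrt{(1-\rho)\log n}\big\}+P\big\{\max_{k\ge1}Z_k\le\sqrt{\log n}\big\}\\&\le n^{-1/(4\rho)}+\exp(-n^{1/3})\le\delta^2 .\end{aligned}$$
By the Borel–Cantelli lemma, every sufficiently short dyadic interval in $[-K,K]$ has a point $t_0$ in its middle half with $\nabla_\gamma V(t_0)\ge c_h\gamma^{1+h}$. The derivative of $\nabla_\gamma V$ is $O(\gamma^{h-\eta/2})$ on $[-K,K]$, so (5.1) fails for $|t-t_0|\le\gamma^{1+\eta}$. Since $\eta$ is arbitrary, the lemma follows. □

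The last lemma is a form of the mass transference principle of Beresnevich and Velani (2006); see also Falconer (1994). We prove the version that we need.

**Lemma 9.** *Let $0<s<1$, and let $O_0\supset O_1\supset\cdots$ be open subsets of $\mathbb R$ with $O_0\neq\emptyset$. Suppose that, for every $n$, almost every $a\in O_n$ and all sufficiently small $r$, the set $[a-r,a+r]\cap O_{n+1}$ contains a closed interval of length $r^{1/s}$. Then $\dim\bigcap_nO_n\ge s$.*

**Proof:** Fix $0<\beta<s$. We construct generations of closed intervals $I\subset O_n$ with masses $w(I)\le|I|^\beta$, starting from one interval in $O_0$ with positive mass.

Given $I$ in generation $n$, the Vitali covering theorem provides finitely many disjoint intervals $B_i=[a_i-2r_i,a_i+2r_i]\subset I$ of total length at least $|I|/2$. Here the $r_i$ are as small as we wish, and the middle half of $B_i$ contains a closed interval $I_i\subset O_{n+1}$ of length $r_i^{1/s}$. Divide $w(I)$ among the $I_i$ in proportion to $|B_i|$. For sufficiently small $r_i$,
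$$w(I_i)\le2|I|^{\beta-1}|B_i|\le r_i^{\beta/s}=|I_i|^\beta .$$
In the limit we get a nonzero measure $w$ on $\bigcap_nO_n$.

Let $U$ be an interval with $w(U)>0$. There is a last generation in which $U$ meets only one interval, say $I$. Then $U$ meets at least two of the $I_i$, so $|U\cap B_i|\ge|B_i|/4$ whenever it meets $I_i$. Hence
$$w(U)\le8|I|^{\beta-1}|U\cap I|\le8|U|^\beta ,$$
and the mass distribution principle gives $\dim\bigcap_nO_n\ge\beta$. □
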